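# Post-Hoc Bias Scoring Is Optimal If and Only If the Fairness Criterion Is Anonymous

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Klochkov and Liu (2024) proved that under finitely many constraints on differences of group acceptance rates, the most accurate binary classifier is a linear rule in a few *bias scores*. We determine the convex fairness criteria for which a statement of this kind holds, with any number of classes.

Linear rules with fixed weights are optimal exactly when the criterion depends only on rates. Rules with one convex penalty per group, which for two classes are linear rules with random weights, are optimal exactly when the criterion is a Lipschitz and monotone function of the dispersion of predictions within groups. This class includes fairness under bounded shifts of the groups. Some post-processing of the scores is optimal exactly when the criterion is *anonymous*, that is, unchanged by exchanging individuals with equal scores.

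The last equivalence is stable. If a criterion is at distance $\theta$ from anonymity, the worst-case regret of post-processing lies between $\theta^3/630$ and $\theta$, and both exponents are sharp.

## 1 Introduction

Fairness requirements often reach a model after it has been trained. One can retrain the model under constraints (Agarwal et al., 2018), or keep it and adjust its outputs (Hardt et al., 2016). The second option is much cheaper, so it matters whether anything is lost by choosing it.

For the standard criteria nothing is lost. Chen et al. (2024, Theorem 1) consider a maximum of $K$ differences between group acceptance rates, which covers Demographic Parity (DP), Equalized Opportunity and Equalized Odds (EO). Under a continuity assumption, they show that an optimal classifier is obtained by flipping the unconstrained Bayes classifier wherever a linear combination of $K$ bias scores exceeds one. Xian and Zhao (2024) extend this to several classes, and Section 4 lists further extensions.

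All these results give sufficient conditions, and all concern finitely many rates. Many requirements are of a different kind. For example, a lender may need parity to survive a change in who applies from each group. This amounts to infinitely many constraints, so the theorem above would call for infinitely many scores. For which criteria does a fixed collection of scores suffice, and what rule should be applied to it?

Our contributions are the following. First, we turn the theorem of Chen et al. into an equivalence, and prove corresponding equivalences for two larger classes of criteria (Theorem 1). Second, we bound the regret of post-processing from both sides for every convex criterion, with sharp exponents (Theorem 2). Third, for two classes we obtain linear rules without convexity, Lipschitz continuity or a positive tolerance (Theorem 3), and we show how to fit random weights on a validation set (Section 3).

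### 1.1 Preliminaries

Let $X\sim P$, and let $\Delta$ be the simplex on $n\ge2$ classes, with the norm $\|q\|=\frac12\sum_y|q_y|$. A *classifier* is a measurable map $h$ into $\Delta$, giving the probability of each prediction. The uniform classifier is denoted by $u$. A *target* is also a measurable map $g$ into $\Delta$, read as $g_y(x)=p(Y=y\mid x)$. The accuracy is $Acc_g(h)=\mathbb E[g\cdot h]$.

For two classes we identify $h$ with the probability of predicting 1, and write $\gamma(x)=2p(Y=1\mid x)-1$.

A *criterion* is a bounded convex functional $D\ge0$ on classifiers, lower semicontinuous in $L^1$, with $D(u)=0$. For $\delta>0$ we study
$$\max\ Acc_g(h)\qquad\text{s.t.}\qquad D(h)\le\delta. \tag{1}$$
A solution exists by weak compactness in $L^2$. Since $u$ is strictly feasible, every solution also maximizes $Acc_g-\lambda D$ for some $\lambda\in[0,1/\delta]$. We call any maximizer of this expression *optimal at price* $\lambda$.

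We fix bounded *scores* $\psi=(\psi_1,\dots,\psi_J)$, which are functions of $X$. They are *group scores* if
$$\psi_j(x)=p(G_j\mid x)/\Pr(G_j)$$
for events $G_j$, which may overlap. Then $P_j=\psi_jP$ is the law of $X$ in group $j$, and $\mu_j(h)$ denotes the law of $h(X)$ under $P_j$. The mean of $\mu_j(h)$ is the vector of prediction rates of that group.

We write $W_1$ for the Wasserstein distance. We write $\mu'\preceq\mu$ if $\int F\,d\mu'\le\int F\,d\mu$ for all continuous convex $F$, so that $\mu'$ has the same mean as $\mu$ and is less dispersed. Some statements require that the scores do not identify the individual:

**(R)** Some function of $X$ is uniform on $[0,1]$ and independent of $\psi(X)$.

## 2 Bayes optimal classifier under a general criterion

We distinguish three kinds of criteria.

- $D$ is **rate-based** if $D(h)$ depends only on the matrix $\mathbb E[h\psi^\top]$.
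- For group scores, $D$ is **dispersion-based with constant $B$** if $D(h)=\mathcal D(\mu_1(h),\dots,\mu_J(h))$. Here $\mathcal D$ is defined on all tuples of laws on $\Delta$, and in each argument it is nondecreasing for $\preceq$ and $B$-Lipschitz for $W_1$.
- $D$ is **anonymous** if $D(h)$ depends only on the joint law of $(\psi(X),h(X))$.

**Example 1 (Composite criterion).** Chen et al. take two classes and $D(h)=\max_k|\mathbb E[h\varphi_k]|$, where
$$\varphi_k(x)=\frac{p(A_k=a_k\mid x)}{\Pr(A_k=a_k)}-\frac{p(A_k=b_k\mid x)}{\Pr(A_k=b_k)}.$$
This criterion is rate-based for $\psi=(\varphi_1,\dots,\varphi_K)$.

**Example 2 (Shift within groups).** Allow $P_j$ to be replaced by any law $\omega P_j$ with $\int f_j(\omega)\,dP_j\le r_j$, where $r_j\ge0$ and $f_j$ is convex and lower semicontinuous with $f_j(1)=0$. This covers Kullback–Leibler balls, $\chi^2$ balls and the bound $\omega\le\Gamma$. Let $D$ be the worst-case difference of rates over given pairs of groups.

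By Jensen's inequality, conditioning preserves admissibility of $\omega$. Hence the attainable rates of group $j$ form the set $R_j(\mu_j(h))$, where
$$R_j(\mu)=\{\mathbb E[\omega(T)T]:\ T\sim\mu,\ \omega\text{ admissible}\}.$$
Given a coupling $(T',T)$ of $\mu',\mu$ and an admissible $\omega'$, the weight $\mathbb E[\omega'(T')\mid T]$ is admissible. Therefore
$$\mathbb E[\omega'(T')\,T]\in R_j(\mu). \tag{2}$$
If $\mu'\preceq\mu$, some coupling has $\mathbb E[T\mid T']=T'$ (Strassen, 1965), so $R_j(\mu')\subseteq R_j(\mu)$. If admissible weights are at most $\Gamma$, then (2) with a $W_1$-optimal coupling shows that $R_j$ is $\Gamma$-Lipschitz in Hausdorff distance. In that case $D$ is dispersion-based with constant $\Gamma$.

**Example 3 (Covariate shift).** Let $D$ be the worst DP over reweightings of $P$ proportional to $\omega(x)\in[1,2]$, with $p(A\mid X)$ unchanged. Conditioning $\omega$ on $(\psi,h)$ shows that $D$ is anonymous for the two group scores.

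It need not be dispersion-based. Let $p(A=1\mid X)$ equal $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$. Let $h$ accept half of the middle region, and let $h'$ accept half of each outer region. Both have the Bernoulli$(\frac14)$ law in each group, yet
$$D(h)=\max_{a,b\in[1,2]}\Big(\frac a{a+b+2}-\frac a{a+b+4}\Big)=\frac4{35},\qquad D(h')\ge\frac25-\frac15=\frac15 .$$

Each kind of criterion corresponds to one kind of post-hoc rule. The proof is in Appendix A.

**Theorem 1.** *Let $D$ be a criterion.*

**(a)** *$D$ is rate-based if and only if, for every target and every $\delta>0$, every solution $h$ of (1) satisfies*
$$h(x)\in\arg\max_{q\in\Delta}\Big\{g(x)\cdot q-\sum_j\psi_j(x)\,z_j\cdot q\Big\}\quad\text{a.s.} \tag{3}$$
*for some $z_1,\dots,z_J\in\mathbb R^n$.*

**(b)** *Let $\psi$ be group scores. If $D$ is dispersion-based with constant $B$, then for every target and every $\lambda\ge0$, every $h$ that is optimal at price $\lambda$ satisfies*
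$$h(x)\in\arg\max_{q\in\Delta}\Big\{g(x)\cdot q-\lambda\sum_j\psi_j(x)F_j(q)\Big\}\quad\text{a.s.} \tag{4}$$
*for some convex $B$-Lipschitz functions $F_1,\dots,F_J$. If (R) holds and $D$ is Lipschitz in $L^1$, the converse holds with the same $B$.*

**(c)** *Assume (R). Then $D$ is anonymous if and only if, for every target and every $\delta>0$, some solution of (1) is a function of $(g(X),\psi(X))$.*

In the converse statements the target varies while $D$ and $\psi$ stay fixed. For EO, this means that the predicted variable may differ from the label that defines the groups. The direct statements apply to every target, including that label.

**Composite criteria.** In Example 1, part (a) says that every optimal classifier predicts 1 where $\gamma>\sum_kz_k\varphi_k$, and 0 where the reverse inequality holds. The bias scores of Chen et al. are $s_k=\varphi_k/\gamma$, and their continuity assumption makes ties null. So the Bayes classifier is flipped exactly where $\sum_kz_ks_k>1$, which is their Theorem 1. The converse shows that this description of the solutions fails, for some target and tolerance, as soon as the criterion is not rate-based.

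**Random weights.** For two classes, let $z_j(t)$ be the right derivative of $\lambda F_j$. The objective in (4) is concave with right derivative $\gamma-z(t)\cdot\psi$. Hence, for $t\in[0,1)$ and up to a null set,
$$\{\gamma>z(t)\cdot\psi\}\subseteq\{h>t\}\subseteq\{\gamma\ge z(t)\cdot\psi\}.$$
Suppose that $\Pr(\gamma=z\cdot\psi)=0$ for every $z$, and put $s_j=\psi_j/\gamma$. Every optimal classifier is then obtained by drawing $U$ uniformly from $[0,1)$ and flipping the Bayes classifier according to
$$\kappa(X,U)=\mathbf 1\Big\{\sum_jz_j(U)\,s_j(X)>1\Big\}. \tag{5}$$
Each $z_j$ is nondecreasing and $|z_j|\le B/\delta$. One score per group thus handles the infinitely many constraints of Example 2.

**Remark 2.1 (Random weights are needed).** Let the group $A=1$ be a set of inputs of mass $\beta$. Allow it to shift with $\omega\le2$, and keep the other group fixed. Let $Y$ be a function of $X$ that is balanced in the group $A=0$. Tossing a fair coin in the group $A=1$ and predicting $Y$ elsewhere gives $D=0$ and accuracy at least $1-\beta$.

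A deterministic classifier gives the same answer to at least half of the group $A=1$, and the shift can concentrate there. To be feasible it must give that answer to a fraction at least $1-\delta$ of the other group. Its accuracy is then at most $\frac12+\delta+\beta$.

**Which scores are needed.** Part (c) also shows that in Example 1 no coarser statistic can replace the functions $\varphi_k$, whatever rule is applied to it.

**Corollary 1.** *Let $D$ be as in Example 1, and let $\psi$ be any scores satisfying (R). A function of $(g,\psi)$ solves (1) for every target and every $\delta>0$ if and only if each $\varphi_k$ is almost surely a function of $\psi$.*

**The cost of post-processing.** Criteria that involve finer subgroups or distances between individuals need not be anonymous, and one wants to know how much is then lost. Let $\mathcal H$ be a nonempty convex set of classifiers, closed in $L^1$, such as $\{D\le\delta\}$. Put
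$$S(g)=\max_{f\in\mathcal H}Acc_g(f),\qquad \operatorname{dist}(h,\mathcal H)=\min_{f\in\mathcal H}\mathbb E\max_y(h_y-f_y).$$
For two classes this is the $L^1$ distance. In general it vanishes exactly on $\mathcal H$. Define
$$\operatorname{Asym}(\mathcal H)=\sup\big\{\operatorname{dist}(h',\mathcal H):\ h\in\mathcal H,\ (\psi,h')\overset d=(\psi,h)\big\},$$
$$\operatorname{Gap}(\mathcal H)=\sup_g\ \inf_{h=H(g,\psi)}\Big\{\big(S(g)-Acc_g(h)\big)_++\operatorname{dist}(h,\mathcal H)\Big\}.$$
We call the expression in the last braces the *regret* of $h$. It charges both lost accuracy and distance from fairness. A lower bound on it therefore also bounds the accuracy lost by exactly fair post-processing.

**Theorem 2.** *Under (R), for any number of classes and scores,*
$$\frac1{630}\operatorname{Asym}(\mathcal H)^3\le\operatorname{Gap}(\mathcal H)\le\operatorname{Asym}(\mathcal H).$$
*Both exponents are sharp. For two classes there are sets of arbitrarily small positive asymmetry with $\operatorname{Gap}\le27\operatorname{Asym}^3$, and others with $\operatorname{Gap}\ge c\operatorname{Asym}$ for an absolute constant $c>0$.*

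**Criteria without regularity.** For two classes, the linear structure survives under monotonicity alone.

**Theorem 3.** *Let $n=2$ and let $\psi$ be group scores. Let $\mathcal M$ be a weakly closed set of $J$-tuples of laws on $[0,1]$, stable under decreasing any entry in the order $\preceq$. If $\mathcal H=\{h:(\mu_j(h))_j\in\mathcal M\}$ is nonempty, it contains a most accurate classifier. Suppose also that one of the following holds:*

1. *$\gamma\notin\operatorname{span}(\psi_1,\dots,\psi_J)$;*
2. *$\mathbb E\gamma\ne0$, and $\mathcal H$ contains every classifier that differs from one of its members by a constant.*

*Then for every most accurate $h\in\mathcal H$ and every $t\in[0,1)$ there is a function $\ell=z_0\gamma-z\cdot\psi$, with $z_0\in\{0,1\}$ and $\ell$ not almost surely zero, such that up to null sets*
$$\{\ell>0\}\subseteq\{h>t\}\subseteq\{\ell\ge0\}.$$

In Example 2, one may take $\mathcal M=\{\mu:\prod_jR_j(\mu_j)\subseteq C\}$ for any closed set $C$ of rates and any divergence. Closedness of $\mathcal M$ follows from (2) with almost surely convergent couplings. The second alternative covers EO under Kullback–Leibler shifts whenever $\Pr(Y=1)\neq\frac12$.

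## 3 Methodology

Rule (5) has $J$ monotone functions as parameters, but it can be fitted at the $N^{-1/2}$ rate of a linear rule. Let $n=2$, let $D$ be dispersion-based with constant $B$, and assume that $\gamma,\psi$ are known and that $\Pr(\gamma=z\cdot\psi)=0$ for all $z$. Let $\mathcal R$ consist of the classifiers
$$h_z(x)=\Pr\nolimits_U\big(\gamma(x)>z(U)\cdot\psi(x)\big)$$
with nondecreasing right-continuous $z_j$.

Take $N$ labeled observations and $N$ observations from each $P_j$. Let $\widehat D$ be $\mathcal D$ evaluated at the empirical laws. Put $\alpha=C\sqrt{(J+\log(1/r))/N}$ for a large absolute constant $C$. Among the rules in $\mathcal R$ with $\widehat D\le\delta-BJ\alpha$, choose $\hat h$ whose empirical accuracy is within $\alpha$ of the best.

**Proposition 1.** *Let $Acc^*(\delta)$ be the value of (1), and suppose $2BJ\alpha<\delta$. With probability at least $1-r$,*
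$$D(\hat h)\le\delta,\qquad Acc(\hat h)\ge Acc^*(\delta)-(3+BJ/\delta)\,\alpha .$$

## 4 Related literature

Bayes optimal fair classifiers have been described by Menon and Williamson (2018), Chen et al. (2024), Zeng et al. (2024), Hou and Zhang (2024) and Yang et al. (2025), and for several classes by Xian and Zhao (2024) and Zhang et al. (2026). Narasimhan (2018) and Yang et al. (2020) treat general functions of confusion matrices. These works concern finitely many rates, and the direct half of Theorem 1(a) is essentially known from them. We know of no earlier converse of the kind proved here. The negative results of Woodworth et al. (2017) arise from restricting the base predictor. Mandal et al. (2020) and Wang et al. (2020) give training algorithms for robust constraints similar to Examples 2 and 3.

Several ideas come from other areas. Law-invariant convex functionals decrease under conditioning (Föllmer and Schied, 2016), and Cherny and Grigoriev (2007) proved the converse on atomless spaces. Theorem 1(c) is a conditional, vector-valued counterpart of these facts, and for two classes and constant scores it can be deduced from them. The sharp quantitative form in Theorem 2 appears to be new. Convex functions serve as multipliers for dominance constraints in Dentcheva and Ruszczyński (2003). The converse in Theorem 1(b) is in the spirit of the Schur–Ostrowski criterion (Marshall et al., 2011). Randomization in robust decision rules goes back at least to Huber (1965).

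## 5 Conclusion

For convex criteria, optimality of post-hoc bias scoring is equivalent to anonymity, and the form of the optimal rule reflects what the criterion measures. Rates lead to fixed weights, and dispersion within groups leads to random weights. When anonymity fails, the regret of post-processing is determined up to a cube, and no closer relation holds in general. We have not treated errors in the estimated scores, or how to break ties of positive probability.

## Appendix A. Proof of Theorem 1

### A.1 Tools

**Normalization.** Let $\phi$ be a bounded $\mathbb R^n$-valued function, and let $\bar\phi$ be the average of its coordinates. For small $\lambda>0$, the map $g=u+\lambda(\phi-\bar\phi\mathbf 1)$ is a target, and
$$Acc_g(h)=\lambda\,\mathbb E[\phi\cdot h]+\text{const}. \tag{6}$$
So every bounded linear objective is equivalent to a target.

**Minimax.** We use the following form of Fan's theorem (1953). If $\Phi(a,b)$ is convex and lower semicontinuous in $a$ on a compact convex set, and concave in $b$ on a convex set, then $\min_a\sup_b\Phi=\sup_b\min_a\Phi$. With the weak topology on $\mathcal H$, it gives
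$$\operatorname{dist}(h,\mathcal H)=\sup_g\{Acc_g(h)-S(g)\}. \tag{7}$$
By uniform approximation, the supremum may be restricted to *simple* targets, meaning those with finitely many values.

**Lemma 1.** *Assume (R), and let $T$ be a simple function of $X$. Let $(\tilde\psi,\tilde T,\tilde Z)$ be defined on any probability space, with $\tilde Z$ in a Polish space and $(\tilde\psi,\tilde T)\overset d=(\psi,T)$. Then some function $Z$ of $X$ satisfies $(\psi,T,Z)\overset d=(\tilde\psi,\tilde T,\tilde Z)$.*

*Proof.* Let $\xi$ be the variable in (R). Its conditional law given $\psi$ and $T=t$ has a density bounded by $1/\Pr(T=t\mid\psi)$. Applying the conditional distribution function to $\xi$ therefore gives a uniform variable independent of $(\psi,T)$. Use this variable to sample from the conditional law of $\tilde Z$ (Kallenberg, 2002, Theorem 6.10). ∎

**The staggered path.** Let $f,f'$ be simple maps into $\Delta$, and let $M\ge m\geq 2$ be integers. By Lemma 1, some function $\tau$ of $X$ is uniform on $\{1,\dots,M\}$ and independent of $(\psi,f,f')$. Put $b_l=f+\frac lm(f'-f)$ for $0\le l\le m$, with $b_l=f$ for $l<0$ and $b_l=f'$ for $l>m$. Define
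$$f_i=b_{i-\tau},\qquad i=1,\dots,M+m .$$
This path leads from $f$ to $f'$. In the step from $f_i$ to $f_{i+1}$, the individuals with $l=i-\tau\in\{0,\dots,m-1\}$ move from $b_l$ to $b_{l+1}$, and the others stay.

Call the step *full* if $m\le i\le M$. In a full step each of these $m$ values of $l$ has probability $1/M$. There are at most $M$ full steps and fewer than $2m$ others. In every step $\mathbb E\|f_{i+1}-f_i\|\le1/M$.

### A.2 Proof of part (a)

Fix $\delta>0$ and put $\mathcal H=\{D\le\delta\}$ and $\Lambda h=\mathbb E[h\psi^\top]$. Let $Z$ be the image under $\Lambda$ of all classifiers, and let $Z_{\mathcal H}=\Lambda\mathcal H$.

For every classifier $f$, the map $u-(f-u)/n$ is a classifier, so $\Lambda u$ lies in the relative interior $\operatorname{ri}Z$. Since $D$ is bounded and convex, there is $\beta>0$ with $u+\beta(f-u)\in\mathcal H$ for all $f$. Hence also $\Lambda u\in\operatorname{ri}Z_{\mathcal H}$.

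Suppose $D$ is rate-based and $h$ solves (1). The function $V(w)=\max\{Acc_g(f):\Lambda f=w\}$ is concave on $Z$. The point $\Lambda h$ maximizes it over $Z_{\mathcal H}$, and $V(\Lambda h)=Acc_g(h)$. The two relative interiors meet, so the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8) provides a supergradient $z$ of $V$ at $\Lambda h$. Thus $h$ maximizes $Acc_g(f)-\langle z,\Lambda f\rangle$ over all classifiers, which is (3).

Conversely, suppose that all solutions satisfy (3). Let $h\in\mathcal H$ and $\Lambda h'=\Lambda h=w$, and assume first that $w\in\operatorname{ri}Z_{\mathcal H}$. Fix a target $g$, and let $k$ maximize $Acc_g$ over $\{f\in\mathcal H:\Lambda f=w\}$. The value of this problem is concave in $w$, so it has a supergradient $z$ at $w$. Hence $k$ maximizes $Acc_g(f)-\langle z,\Lambda f\rangle$ over $\mathcal H$.

By (6) and the hypothesis, $k$ maximizes $Acc_g(f)-\langle z',\Lambda f\rangle$ over all classifiers, for some $z'$. Since $\Lambda h'=\Lambda k$, we get $Acc_g(h')\le Acc_g(k)\le S(g)$. This holds for every $g$, so $h'\in\mathcal H$ by (7).

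For general $w$, apply this to $(1-\beta)h+\beta u$ and $(1-\beta)h'+\beta u$, and let $\beta\to0$. As $\delta$ was arbitrary, $D(h')\le D(h)$, and equality follows by symmetry. ∎

### A.3 Proof of part (b)

Let $\mathcal L$ be the set of convex $B$-Lipschitz functions on $\Delta$ that vanish at $u$. It is convex, and compact in the uniform norm. Put
$$\rho(\mu',\mu)=\max_{F\in\mathcal L}\int F\,d(\mu'-\mu)\ \ge0,\qquad \rho(h',h)=\sum_j\rho\big(\mu_j(h'),\mu_j(h)\big).$$
For $F=(F_1,\dots,F_J)\in\mathcal L^J$, write $F(x,q)=\sum_j\psi_j(x)F_j(q)$. We show that each side of (b) is equivalent to
$$D(h')-D(h)\le\rho(h',h)\qquad\text{for all }h,h'. \tag{8}$$

**Step 1 (dispersion-based criteria satisfy (8)).** Gozlan et al. (2017) prove that, for laws $\mu',\mu$ with finite first moments on a finite-dimensional normed space,
$$\inf\mathbb E\big\|T'-\mathbb E[T\mid T']\big\|=\sup\Big\{\int F\,d(\mu'-\mu):F\text{ convex and 1-Lipschitz}\Big\},$$
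where the infimum is over couplings $T'\sim\mu'$, $T\sim\mu$. The law $\nu$ of $\mathbb E[T\mid T']$ satisfies $\nu\preceq\mu$. Hence $B\inf_{\nu\preceq\mu}W_1(\mu',\nu)\le\rho(\mu',\mu)$. For any $\nu_j\preceq\mu_j(h)$,
$$D(h')\le\mathcal D(\nu_1,\dots,\nu_J)+B\sum_jW_1(\mu_j(h'),\nu_j)\le D(h)+B\sum_jW_1(\mu_j(h'),\nu_j).$$
Taking the infimum gives (8).

**Step 2 (inequality (8) makes $D$ dispersion-based).** Define
$$\mathcal D(\nu_1,\dots,\nu_J)=\inf_h\Big\{D(h)+\sum_j\rho(\nu_j,\mu_j(h))\Big\}.$$
In its first argument, $\rho$ is nondecreasing for $\preceq$ and $B$-Lipschitz for $W_1$. The infimum inherits both properties. By (8), it equals $D(h')$ at the tuple $(\mu_j(h'))_j$.

**Step 3 (from (8) to the rule).** Let $h$ be optimal at price $\lambda$. For every classifier $f$ we have $Acc_g(f)-Acc_g(h)\le\lambda\rho(f,h)$, that is,
$$\min_{F\in\mathcal L^J}\Big\{Acc_g(f)-Acc_g(h)-\lambda\,\mathbb E[F(X,f)-F(X,h)]\Big\}\le0 .$$
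The expression is continuous and affine in $F$, and concave in $f$. By the minimax theorem, a single $F$ makes it nonpositive for all $f$. So $h$ maximizes $\mathbb E[g\cdot f-\lambda F(X,f)]$. Replacing $h(x)$ by a fixed $q$ wherever this increases the integrand, for $q$ in a countable dense subset of $\Delta$, proves (4).

**Step 4 (from the rule to (8)).** Assume (R), and let $D$ be $L$-Lipschitz for the norm $\mathbb E\|\cdot\|$. Both sides of (8) are continuous in $L^1$, so we may take $h,h'$ simple. Let $(h_i)$ be the staggered path from $h$ to $h'$.

By infimal convolution, $D$ extends to a convex $L$-Lipschitz function on $L^1$. It therefore has a subgradient $\phi$ at $h_{i+1}$ with $|\phi(x)\cdot w|\le L\|w\|$ for all $w$. Then
$$D(h_{i+1})-D(h_i)\le\mathbb E[\phi\cdot(h_{i+1}-h_i)]\le L/M. \tag{9}$$
The classifier $h_{i+1}$ maximizes $\mathbb E[\phi\cdot f]-D(f)$. By (6), it is optimal at a positive price for some target. The hypothesis gives $F\in\mathcal L^J$, depending on $i$, such that almost surely
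$$\phi(x)\cdot(q-h_{i+1}(x))\le F(x,q)-F(x,h_{i+1}(x))\qquad\text{for all }q\in\Delta .$$

Consider an individual who has just moved from $b_l$ to $b_{l+1}$. If $l\le m-2$, take $q=b_{l+2}$. Consecutive moves are equal, so
$$\phi\cdot(h_{i+1}-h_i)\le F(x,b_{l+2})-F(x,b_{l+1}).$$
If $l=m-1$, the left side is at most $L/m$. For fixed $l$, these upper bounds are functions of $(\psi,h,h')$, which is independent of $\tau$. In a full step they telescope, and
$$D(h_{i+1})-D(h_i)\le\frac1M\Big(\mathbb E[F(X,h')-F(X,b_1)]+\frac Lm\Big)\le\frac1M\Big(\rho(h',h)+\frac{JB+L}m\Big).$$
The last inequality uses $\|b_1-h\|\le1/m$ and $\mathbb E\psi_j=1$. Summing, with (9) for the remaining steps,
$$D(h')-D(h)\le\rho(h',h)+\frac{JB+L}m+\frac{2mL}M .$$
Let $M\to\infty$ and then $m\to\infty$. ∎

### A.4 Proof of part (c) and of Corollary 1

A criterion is anonymous exactly when $\operatorname{Asym}(\{D\le\delta\})=0$ for all $\delta>0$. If a function of $(g,\psi)$ always solves (1), then $\operatorname{Gap}=0$, and Theorem 2 gives $\operatorname{Asym}=0$. Conversely, if $\operatorname{Asym}=0$, Step 1 of Appendix B shows that $\mathbb E[h\mid g,\psi]$ solves (1) whenever $h$ does. This proves (c), since Appendix B uses only Section A.1.

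For the corollary, if each $\varphi_k$ is a function of $\psi$, then $D$ is anonymous. Conversely, let $D$ be anonymous. Put $\zeta=\varphi_k-\mathbb E[\varphi_k\mid\psi]$ and $h=\frac12+\beta\zeta$ for small $\beta>0$. By Lemma 1 there are classifiers $h_1,h_2,\dots$, conditionally independent given $\psi$, with $(\psi,h_i)\overset d=(\psi,h)$. The functions $h_i-\frac12$ are bounded and orthogonal, so they tend weakly to zero. Hence $D(h)=D(h_i)\to0$. It follows that $\beta\,\mathbb E\zeta^2=\mathbb E[h\varphi_k]=0$. ∎

## Appendix B. Proof of Theorem 2

Write $\theta=\operatorname{Asym}(\mathcal H)\le1$ and $\varepsilon=\operatorname{Gap}(\mathcal H)$.

**Step 1 (upper bound).** Let $h\in\mathcal H$ be most accurate for $g$, and put $k=\mathbb E[h\mid g,\psi]$. Then $Acc_g(k)=S(g)$ and $\mathbb E[h\mid\psi,k]=k$. On an extended space, draw $h^\circ$ from the conditional law of $h$ given $(\psi,k)$, using fresh randomness. Then $(\psi,h^\circ)\overset d=(\psi,h)$ and $\mathbb E[h^\circ\mid X]=k$.

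For a simple target $g'$, Lemma 1 gives a classifier $h'$ with $(\psi,g',h')\overset d=(\psi,g',h^\circ)$. By (7),
$$Acc_{g'}(k)=Acc_{g'}(h')\le S(g')+\theta .$$
Applying (7) again gives $\operatorname{dist}(k,\mathcal H)\le\theta$. Hence $\varepsilon\le\theta$.

**Step 2 (exchangeable targets).** Let $g,g'$ be simple targets with $(\psi,g,g')\overset d=(\psi,g',g)$, and let $(g_i)$ be the staggered path between them. Fix $\beta>\varepsilon$, and choose $h_i=H_i(g_i,\psi)$ with regret at most $\beta$ for $g_i$. By (7),
$$S(g_{i+1})\ge Acc_{g_{i+1}}(h_i)-\operatorname{dist}(h_i,\mathcal H)\ge S(g_i)-\beta+\mathbb E[h_i\cdot(g_{i+1}-g_i)].$$
The last expectation is always at least $-1/M$. In a full step it equals
$$\frac1{Mm}\sum_{l=0}^{m-1}e_l,\qquad e_l=\mathbb E\big[H_i(b_l,\psi)\cdot(g'-g)\big]\in[-1,1].$$
Exchanging $g$ and $g'$ turns $b_l$ into $b_{m-l}$, so $e_l=-e_{m-l}$. All terms except $e_0$ cancel, because a post-hoc rule cannot distinguish individuals who pass the same point in opposite directions. Summing over the steps, taking $M=2m^2$ and letting $\beta\downarrow\varepsilon$, we obtain
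$$S(g)-S(g')\le\frac1m+\frac{2m}M+(M+m)\varepsilon=\frac2m+(2m^2+m)\varepsilon=:E_m .$$

**Step 3 (lower bound).** Suppose only that $g,g'$ are simple and $(\psi,g)\overset d=(\psi,g')$. By Lemma 1 there is a target $g''$ with the same conditional law given $\psi$, conditionally independent of $(g,g')$. Step 2 applies to the pairs $(g,g'')$ and $(g'',g')$. So $S(g)-S(g')\le2E_m$.

Now let $h\in\mathcal H$ and $(\psi,h')\overset d=(\psi,h)$, and let $g'$ be a simple target. Take a measurable $\pi:\Delta\to\Delta$ with finite range and $\|\pi(q)-q\|\le\beta$. Lemma 1 gives a target $g$ with $(\psi,\pi(h),g)\overset d=(\psi,\pi(h'),g')$. Then
$$Acc_{g'}(h')\le Acc_g(h)+2\beta\le S(g)+2\beta\le S(g')+2E_m+2\beta .$$
Letting $\beta\to0$ and using (7) gives $\theta\le2E_m$. If $\theta>0$, choose $m=\lceil6/\theta\rceil\le7/\theta$. Then $\theta\le\frac23\theta+210\,\varepsilon/\theta^2$, which is $\varepsilon\ge\theta^3/630$.

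**Step 4 (the cube is attained).** Take two classes, constant $\psi$, an atomless $P$, and a function $v(X)=\pm1$ with mean zero. Write classifiers as $k=2h-1\in[-1,1]$, so that $Acc=\frac12+\frac12\mathbb E[\gamma k]$. For $0<a\le\frac13$ put
$$c(v,k)=k^2+\frac a2\,v\,(3k-k^3),\qquad\mathcal H_a=\{k:\mathbb E\,c(v,k)\le1-a\}.$$
For $|v|,|k|\le1$,
$$\partial_kc=2k+\tfrac32av(1-k^2),\qquad|\partial_kc|\le\tfrac52,\qquad\partial_k^2c\ge1 .$$
In particular $\mathcal H_a$ is closed and convex. The classifier $k=-v$ belongs to $\mathcal H_a$. The classifier $k=v$ has the same law, but $\mathbb E\,c(v,v)=1+a$. Hence $\mathbb E|v-k|\ge4a/5$ for all $k\in\mathcal H_a$, and $\theta\ge2a/5$.

Fix $\gamma$, and put $\bar v=\mathbb E[v\mid\gamma]$. Let $k^*$ be the most accurate function of $\gamma$ in $\mathcal H_a$. For such functions the constraint reads $\mathbb E\,c(\bar v,k)\le1-a$, and $k=0$ is strictly feasible. So there is a multiplier $\lambda\ge0$ such that $k^*$ maximizes $\gamma k-\lambda c(\bar v,k)$ pointwise.

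If $\lambda=0$, then $k^*$ is unconstrained optimal. Otherwise the constraint is active, which gives $\mathbb E[1-k^{*2}]\le2a$. Comparison with $k=0$ gives $\lambda(1-a)\le1$, so $\lambda\le\frac32$. For any $k\in\mathcal H_a$, with $d=k-k^*$,
$$\begin{aligned}\mathbb E[\gamma d]&\le\mathbb E\big[\gamma d-\lambda\{c(v,k)-c(v,k^*)\}\big]\\&\le\mathbb E\big[\{\gamma-\lambda\,\partial_kc(v,k^*)\}\,d-\tfrac\lambda2d^2\big]\\&\le\lambda\,\mathbb E\big[\tfrac32a\,|v-\bar v|\,(1-k^{*2})\,|d|-\tfrac12d^2\big]\\&\le\tfrac98\lambda a^2\,\mathbb E\big[(v-\bar v)^2(1-k^{*2})^2\big]\le\tfrac{27}8a^3 .\end{aligned}$$
The third line uses the first-order condition $\{\gamma-\lambda\,\partial_kc(\bar v,k^*)\}d\le0$. The last inequality uses $\mathbb E[(v-\bar v)^2\mid\gamma]\le1$. Therefore $\varepsilon\le\frac{27}{16}a^3\le27\theta^3$. By Step 3, $\theta\to0$ as $a\to0$.

**Step 5 (the linear rate is attained).** In the same coordinates consider $\beta\mathcal H_{1/3}$ for $0<\beta\le1$. Its asymmetry is $\beta\operatorname{Asym}(\mathcal H_{1/3})$. Clipping a classifier to $[-\beta,\beta]$ reduces its distance to this set by at least the accuracy lost, so it does not increase the regret. For classifiers with values in $[-\beta,\beta]$, the regret scales by $\beta$. Hence the gap is $\beta\operatorname{Gap}(\mathcal H_{1/3})$, which is positive by Step 3. The ratio of gap to asymmetry does not depend on $\beta$. ∎

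## Appendix C. Proof of Theorem 3

**Step 1 (existence).** Take a maximizing sequence with $h_i\to h$ weakly in $L^2$ and $\mu_j(h_i)\to\nu_j$ weakly. Then $(\nu_j)_j\in\mathcal M$. For continuous convex $F$, the functional $f\mapsto\mathbb E[\psi_jF(f)]$ is weakly lower semicontinuous. So $\mu_j(h)\preceq\nu_j$, and $h$ is a most accurate member of $\mathcal H$.

**Step 2 (exchanging layers).** Let $h$ be any most accurate member, and put $y(s)=\mathbb E[\psi\mathbf 1\{h>s\}]$. Suppose that $(f_s)_{s\in[0,1)}$ is a jointly measurable family of classifiers with $\mathbb E[\psi f_s]=y(s)$. Put $h'=\int_0^1f_s\,ds$. For $c\in[0,1]$ we have $(h'-c)_+\le\int_c^1f_s\,ds$, and so
$$\mathbb E[\psi_j(h'-c)_+]\le\int_c^1y_j(s)\,ds=\mathbb E[\psi_j(h-c)_+],$$
with equality at $c=0$. This means $\mu_j(h')\preceq\mu_j(h)$ for all $j$, so $h'\in\mathcal H$.

**Step 3 (one layer).** Fix $t$, and let $Z=\{\mathbb E[\psi f]:0\le f\le1\}$. If $y(t)\notin\operatorname{ri}Z$, some linear functional $z$ is nonconstant on $Z$ and minimized at $y(t)$. Then $\ell=-z\cdot\psi$ is nonzero and $\mathbf 1\{h>t\}$ maximizes $\mathbb E[\ell f]$, which is the claim.

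Now let $y(t)\in\operatorname{ri}Z$. Choose a simplex in $Z$, of the same dimension as $Z$, with $y(t)$ in its relative interior. Fix a classifier realizing each vertex. Take any $f$ with $\mathbb E[\psi f]=y(t)$, and any $\beta\in(0,1)$.

The function $y$ is right-continuous. So for small $a>0$ and $s\in[t,t+a)$, the point $y(t)+(y(s)-y(t))/\beta$ lies in the simplex. Let $k_s$ be the corresponding barycentric mixture of the vertex classifiers. Set $f_s=(1-\beta)f+\beta k_s$ on this interval, and $f_s=\mathbf 1\{h>s\}$ elsewhere. Step 2 gives $h'\in\mathcal H$, so
$$0\ge\mathbb E[\gamma(h'-h)]\ge a\Big(\mathbb E[\gamma f]-\mathbb E[\gamma\mathbf 1\{h>t\}]-\beta-\Pr(t<h\le t+a)\Big).$$
Divide by $a$, and let $a\to0$ and then $\beta\to0$. We find that $\mathbf 1\{h>t\}$ maximizes $\mathbb E[\gamma f]$ subject to $\mathbb E[\psi f]=y(t)$. The concave value function of this problem has a supergradient $z$ at $y(t)\in\operatorname{ri}Z$. Hence $\mathbf 1\{h>t\}$ maximizes $\mathbb E[\ell f]$ for $\ell=\gamma-z\cdot\psi$, which is nonzero if $\gamma\notin\operatorname{span}\psi$.

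It remains to exclude $y(t)\in\operatorname{ri}Z$ when $\gamma\in\operatorname{span}\psi$ and the second alternative holds. A point of $\operatorname{ri}Z$ is a proper convex combination of $\mathbb E[\psi]/2$ and another point of $Z$. So $f$ above can be taken bounded away from 0 and 1, and then so is $h'$. Since $\mathbb E[\psi h']=\mathbb E[\psi h]$, the classifier $h'$ is as accurate as $h$. Adding a small constant with the sign of $\mathbb E\gamma$ keeps it in $\mathcal H$ and increases its accuracy, a contradiction. ∎

## Appendix D. Proof of Proposition 1

Since $\psi\ge0$ and the $z_j$ are nondecreasing and right-continuous, $\{h_z>t\}=\{\gamma>z(t)\cdot\psi\}$. These sets are halfspaces through the origin in the variables $(\gamma,\psi)$, so they form a class of VC dimension at most $J+1$. By the VC inequality (Boucheron et al., 2005) and a union bound, with probability at least $1-r$ their empirical accuracies and group probabilities are all within $\alpha$ of the true values.

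Integrating over $t$ shows that, for every $h\in\mathcal R$, the empirical accuracy is within $\alpha$ of $Acc(h)$. It also shows that each empirical law is within $\alpha$ of $\mu_j(h)$ in $W_1$. Thus $|\widehat D-D|\le BJ\alpha$ on $\mathcal R$, and $D(\hat h)\le\delta$.

By Theorem 1(b), a solution of (1) at tolerance $\delta'=\delta-2BJ\alpha$ agrees almost surely with a member of $\mathcal R$. That member satisfies the empirical constraint, so $Acc(\hat h)\ge Acc^*(\delta')-3\alpha$. Finally, mixing a solution at tolerance $\delta$ with $u$, with weight $2BJ\alpha/\delta$ on $u$, gives $Acc^*(\delta')\ge Acc^*(\delta)-BJ\alpha/\delta$. ∎
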